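# The Price of Adaptation for the Local Instrumental Variable Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

The local instrumental variable (LIV) curve is a ratio of two dose-response derivatives. Zeng et al. (2025) derived pointwise rates for these derivatives under Hölder smoothness, using a bandwidth that depends on the smoothness of both the curve and the nuisance functions. We show that no estimator of the LIV curve attains these rates on all Hölder classes at once, and that the loss can be total. Suppose an estimator attains the oracle rate wherever their doubly robust estimator does. Then on certain other classes its worst-case error is not bounded by any negative power of the sample size, although a polynomial rate is available there when the smoothness is known. We characterize these classes exactly. We also find the best exponent of such an estimator when the instrument propensity score has smoothness at most one and the regressions are at least as smooth in the instrument as in the covariates. The lower bounds hold with uniform covariates, a binary outcome and a known, strong first stage. A single estimator gives the matching upper bounds, assuming that the design density is bounded below and as smooth as the propensity score. All results concern an interior point and ignore subpolynomial factors.

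## 1 Introduction

An instrumental variable identifies treatment effects for the people whose treatment it changes (Imbens and Angrist, 1994). When the instrument is continuous and acts monotonically, each such person has a threshold at which they switch into treatment. The LIV curve gives the average effect at each value of this threshold (Heckman and Vytlacil, 1999; Kennedy et al., 2019).

Zeng et al. (2025) estimate the curve by dividing two doubly robust estimators of dose-response derivatives. Suppose the dose-response curves are $\gamma$-smooth and the nuisance functions are estimated with errors $r_n$ and $s_n$. Their error bound at bandwidth $h$ is

$$
h^{\gamma-1}+(nh^3)^{-1/2}+r_ns_n/h. \tag{1}
$$

If the nuisance functions are smooth enough, the last term is negligible and (1) gives the oracle rate $n^{-(\gamma-1)/(2\gamma+1)}$. Otherwise their Theorem 3 widens the bandwidth and obtains a slower, but still polynomial, rate. The analyst does not know which case applies. Zeng et al. suggest cross-validation, which raises the question of whether any data-driven procedure can deliver these rates.

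Related work provides other doubly robust derivative estimators (Zhang and Chen, 2025) and higher-order dose-response estimators tuned to known smoothness (Bonvini and Kennedy, 2022; Zhang et al., 2026). The standard results on adaptation suggest that unknown smoothness should cost little. The cost is logarithmic for a function at a point (Lepski, 1990; Brown and Low, 1996). It is also logarithmic for average-effect functionals with rough nuisance functions and a smooth design (Mukherjee et al., 2016).

In this paper we show that the LIV curve behaves differently. Call an estimator *oracle-adaptive* if it attains the oracle rate, up to a factor $n^{o(1)}$, on every class where the bound (1) does. Let there be $d$ covariates. Let the joint density of covariates and instrument be $\alpha$-smooth and bounded below, and let the regressions be $\beta$-smooth in the covariates. Put

$$
\sigma=\frac{\beta}{d+\beta/\gamma},\qquad \rho=\frac{\alpha+\beta}{d+\beta/\gamma}. \tag{2}
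$$

For bounded outcomes, a strong first stage and rates that are uniform over each class, we prove the following.

1. Oracle-adaptive estimators can have a polynomial rate on a class if and only if $3\rho>1$ or $3\sigma+\alpha>1$. In particular, no estimator attains all the rates in Theorem 3 of Zeng et al.

2. If $\alpha\le1$ and $\beta\le\gamma$, the best exponent of an oracle-adaptive estimator is exactly
$$
\min\left\{\frac{\gamma-1}{2\gamma+1},\ \max\left(0,\ 3\rho-1,\ \frac{3\sigma+\alpha-1}{1+2\alpha}\right)\right\}.
$$
One estimator, which needs only an upper bound on $\gamma$, attains this exponent on all these classes.

3. If $\alpha<1$ and $\beta\le\gamma$, oracle-adaptive estimators lose a power of $n$ on exactly those classes where the oracle exponent is unattainable.

The reason is that a narrow bump in the regression of the outcome on the instrument has two explanations. It may be a real feature of a rough dose-response curve. It may instead be confounding by covariate patterns too fine for the sample to resolve. An oracle-adaptive estimator must treat every such bump above the noise level as real, and a narrow bump can be steep even when it is low.

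The closest precedents are the Bakushinskii (1984) veto for ill-posed problems with unknown noise level, and the theorem of Liu and Gao (2019) that a density estimator cannot adapt to both smoothness and arbitrary contamination. We borrow from them the idea of making a rough signal and a disturbance indistinguishable. In those problems the disturbance is an unrestricted error of a given size. Here the model is correctly specified and the target is identified, so the main task is to find how much confounding a sample can hide. Our lower bound compares different classes, in the spirit of Cai and Low (2005). We know of no earlier lower bound for adaptive estimation of the LIV curve.

Section 2 gives the model and definitions. Section 3 presents the lower bound and Section 4 the estimator. Section 5 combines them, and Section 6 discusses what remains open. Proofs are in the Appendix.

## 2 Preliminaries

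### 2.1 Setup & Notation

The data are $n$ independent copies of $(X,Z,A,Y)$, with covariates $X\in[0,1]^d$, instrument $Z\in[0,1]$, treatment $A\in\{0,1\}$ and outcome $Y\in[0,1]$. The density of $(X,Z)$ is $g(x,z)=p(x)\pi(z\mid x)$, where $\pi$ is the instrument propensity score. Write

$$
\mu(x,z)=\mathbb E(Y\mid X=x,Z=z),\qquad \lambda(x,z)=\mathbb E(A\mid X=x,Z=z).
$$

The two dose-response curves are $\tau(z)=\mathbb E\mu(X,z)$ and $\delta(z)=\mathbb E\lambda(X,z)$.

The Hölder norm $\|f\|_{C^s}$ bounds the derivatives of $f$ up to order $l=\lceil s\rceil-1$ and the $(s-l)$-Hölder constants of those of order $l$. We say that $f(x,z)$ is $(s_1,s_2)$-smooth with constant $L$ if $\|f(\cdot,z)\|_{C^{s_1}}\le L$ and $\|f(x,\cdot)\|_{C^{s_2}}\le L$ for all $x,z$.

Inner products and $L_2$ norms refer to Lebesgue measure. The squared Hellinger distance is $H^2=\int(\sqrt{f_1}-\sqrt{f_2})^2$. Constants $c,C$ may depend on the class, but not on $n$, $h$ or the distribution within the class.

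### 2.2 Identification Assumptions

**Assumption 1 (Instrument).** There are potential outcomes $Y^0,Y^1\in[0,1]$ and a threshold $T\in[-\infty,\infty]$ such that $A=1(Z\ge T)$, $Y=Y^A$, and $Z$ is independent of $(T,Y^0,Y^1)$ given $X$.

This combines consistency, exclusion, unconfoundedness and monotonicity. Fix a point $z_0\in(0,1)$ and a number $\Gamma>1$.

**Assumption 2 (Smoothness and strength).** For indices $\alpha,\zeta,\beta>0$ and $\gamma\in(1,\Gamma]$, and a constant $L$:

- $g$ is $(\alpha,\zeta)$-smooth with constant $L$, and $g\ge1/L$;
- $\mu$ and $\lambda$ are $(\beta,\gamma)$-smooth with constant $L$;
- $\delta'(z_0)\ge1/L$.

Let $\mathcal H_L(\alpha,\zeta,\beta,\gamma)$ be the set of observed-data laws satisfying both assumptions. We omit $L$ when referring to the class with its constant unspecified.

The case $\zeta=\alpha$ corresponds to Assumption 8 of Zeng et al. (2025). We additionally require a smooth covariate density, which matters only for the upper bounds. When $\zeta=\alpha$, the propensity scores in our lower bounds are jointly $\alpha$-smooth in $(x,z)$, as in their assumption.

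### 2.3 Target Estimand and Adaptation

The target is the LIV curve at $z_0$, identified as in Kennedy et al. (2019):

$$
\psi=\mathbb E(Y^1-Y^0\mid T=z_0)=\tau'(z_0)/\delta'(z_0).
$$

The *exponent* of an estimator sequence $\hat\psi$ on a class $\mathcal H$ is the supremum of all $t>0$ such that

$$
\sup_{\mathbb P\in\mathcal H_L}\mathbb P\big(|\hat\psi-\psi|>n^{-t}\big)\to0\quad\text{for every }L.
$$

The exponent is zero if there is no such $t$. Define

$$
e(\gamma)=\frac{\gamma-1}{2\gamma+1},\qquad
\rho_{\rm dr}=\frac1{2+d/\alpha+1/\zeta}+\frac1{2+d/\beta+1/\gamma}.
$$

Here $e(\gamma)$ is the oracle exponent, and $n^{-\rho_{\rm dr}}$ is the product of the usual rates for estimating $\pi$ and $\mu$. For $\zeta=\alpha$, the exponent in Theorem 3 of Zeng et al. (2025) is

$$
E_{\rm dr}=\min\{e(\gamma),\,(1-1/\gamma)\rho_{\rm dr}\}>0.
$$

The *oracle regime* consists of the classes with $\rho_{\rm dr}\ge\gamma/(2\gamma+1)$. An estimator is *oracle-adaptive* if its exponent is at least $e(\gamma)$ on every class in this regime. We study

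$$
E_{\rm ad}(\mathcal H)=\sup\{\text{exponent of }\hat\psi\text{ on }\mathcal H:\ \hat\psi\text{ is oracle-adaptive}\}.
$$

Throughout, $D=d+\beta/\gamma$, so that $\sigma=\beta/D$ and $\rho=(\alpha+\beta)/D$ as in (2).

## 3 A Lower Bound Between Smoothness Classes

We first construct confounding that imitates a bump in the dose-response curve. Choose a smooth function $\chi$ with compact support in $(-1,1)^d$ and $\sum_{j\in\mathbb Z^d}\chi(x-j)^2=1$. For independent fair signs $\eta_j$ and a scale $a>0$, set

$$
\xi(x)=\sum_j\eta_j\,\chi(x/a-j).
$$

Then $\mathbb E\xi(x)=0$, $\mathbb E\xi(x)^2=1$ and $|\xi(x)|\le2^{d/2}$ for every $x$.

Let $\phi$ be smooth and odd, supported in $[-1,1]$, with $|\phi|\le1$ and $\phi'(0)=1$. Let $\omega$ be smooth, supported in $[-2,2]$ and equal to one on $[-1,1]$, with $0\le\omega\le1$. For widths $b\le w$, write

$$
\phi_b(z)=\phi\{(z-z_0)/b\},\qquad \omega_w(z)=\omega\{(z-z_0)/w\}.
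$$

In each law below, $X$ is uniform, $\lambda(x,z)=(1+z)/3$, and $A$ and $Y$ are independent Bernoulli variables given $(X,Z)$. For amplitudes $r,s>0$, define:

| Law | $\pi(z\mid x)$ | $2\mu(x,z)-1$ |
|---|---|---|
| $\mathbb P_0^\xi$ | $1+r\xi(x)\phi_b(z)$ | $s\xi(x)\omega_w(z)$ |
| $\mathbb P_1^\xi$ | $1+r\xi(x)\phi_b(z)$ | $rs\phi_b(z)$ |
| $\mathbb P_2^\xi$ | $1$ | $s\xi(x)\omega_w(z)+rs\phi_b(z)$ |

Under $\mathbb P_0^\xi$ the dose-response curve is flat near $z_0$, but the two perturbations combine to look like the bump $rs\phi_b$. Under the other two laws the bump is real. Let $\overline{\mathbb P}_l=\mathbb E_\xi(\mathbb P_l^\xi)^{\otimes n}$.

**Lemma 1.** *Let $a,b,w,r,s\to0$, with $b\le w$, $s/w+rs/b\to0$ and $na^dw\to0$. For large $n$, all three laws satisfy Assumption 1. Their targets are $\psi=0$ under $\mathbb P_0^\xi$ and $\psi=3rs/(2b)$ under $\mathbb P_1^\xi$ and $\mathbb P_2^\xi$. Moreover,*

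$$
\min_{l=1,2}H^2(\overline{\mathbb P}_0,\overline{\mathbb P}_l)\le C\,(na^dw)\,(nr^2s^2b).
$$

The factor $nr^2s^2b$ measures the information in the bump. The factor $na^dw$ is of the order of the chance that an observation has a neighbor close enough to expose the confounding. A bump can therefore be clearly visible while its cause is undetectable.

Mixtures over signs, with the more visible perturbation kept under both hypotheses, come from Robins et al. (2009). Kennedy et al. (2024) localized them for conditional effects. Our proof splits the design into small clusters, as Shen et al. (2020) do for variance estimation. The two widths $b$ and $w$ allow the hypotheses to lie in classes with different values of $\gamma$.

**Theorem 1.** *Fix $\mathcal H=\mathcal H(\alpha,\zeta,\beta,\gamma)$ and $\gamma_0$ with $\max(1,\zeta)<\gamma_0\le\gamma$. Suppose that*

$$
\rho_0:=\max\left\{\rho,\ \frac{\sigma\gamma_0}{\gamma_0-\zeta}\right\}<\frac{\gamma_0}{2\gamma_0+1}. \tag{3}
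$$

*For any $S>0$, every estimator has exponent at most*

$$
\frac{2(\gamma_0-1)}{2\gamma_0+1+\gamma_0/\rho_0} \tag{4}
$$

*on at least one of the classes $\mathcal H$, $\mathcal H(\alpha,\zeta,S,\gamma_0)$ and $\mathcal H(S,S,\beta,\gamma_0)$. The number (4) is strictly smaller than $e(\gamma_0)$.*

For large $S$, the last two classes lie in the oracle regime. An oracle-adaptive estimator must therefore have the slow exponent on $\mathcal H$, even if $\gamma$ is much larger than $\gamma_0$.

## 4 An Adaptive Estimator

To match the lower bound, we need to remove more confounding bias than (1) allows for, without increasing the variance by a power of $n$. We must also do so without knowing the smoothness indices.

Let $P_j^x$ and $P_k^z$, for $j,k\ge0$, be the wavelet projections in $x$ and $z$ described in Appendix A. Put $\Delta_j=P_j-P_{j-1}$, with $P_{-1}=0$, and define

$$
\Pi=\sum_{j,k\ge0:\ 2^{jd+k}\le n}\Delta_j^x\Delta_k^z.
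$$

This is the orthogonal projection onto a hyperbolic cross, which includes every trade-off between covariate and instrument resolution that uses about $n$ cells. Such tensor-product spaces are a standard tool for unknown anisotropy (Neumann and von Sachs, 1997). We write $\Pi(o,o')$ for the kernel of $\Pi$.

Choose a bounded function $K$, supported on $|u|\le\min(z_0,1-z_0)$, with $\int u^lK(u)\,du=1(l=1)$ for all integers $0\le l\le\Gamma$. Set $K_h(z)=h^{-2}K\{(z-z_0)/h\}$.

**Algorithm 1.** Let $M=\lceil\log\log n\rceil$ and $V_i=(X_i,Z_i)$. Form disjoint folds $I_0,\dots,I_{M+1}$, each of size $n'=\lfloor n/(M+2)\rfloor$.

1. *Pilot density.* With $2^J\asymp n^{1/(8(d+1))}$, compute
$$
\hat g(x,z)=\frac1{n'}\sum_{i\in I_0}P_J^x(x,X_i)P_J^z(z,Z_i).
$$

2. *Residual corrections.* Start from $F_0=0$. For $m=1,\dots,M$, set
$$
F_m=F_{m-1}+\frac1{n'}\sum_{i\in I_m}\Pi(\cdot,V_i)\,\frac{Y_i-F_{m-1}(V_i)}{\hat g(V_i)}.
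$$

3. *Differentiation.* Compute
$$
\hat\theta_h=\frac1{n'}\sum_{i\in I_{M+1}}\int K_h(z)F_M(X_i,z)\,dz.
$$

4. *Bandwidth.* For each $h=2^{-l}\in[n^{-1/3},1]$ with $l$ an integer, form the interval $\hat\theta_h\pm e^{\sqrt{\log n}}(nh^3)^{-1/2}$. Let $\hat h$ be the largest such $h$ for which the intervals with bandwidth at most $h$ have a common point.

5. *Ratio.* Repeat steps 2–4 with $A$ in place of $Y$. Let $\hat\psi$ be the estimate $\hat\theta_{\hat h}$ for $Y$ divided by that for $A$. Return zero if the denominator vanishes or $\inf\hat g\le0$.

Step 2 is a split-sample form of higher-order bias correction (Robins et al., 2008). Step 4 is Lepski's method in the form of Goldenshluger and Nemirovski (1997). We write $\hat\psi_h$ for the ratio computed at a fixed bandwidth $h$.

**Lemma 2.** *Suppose $\alpha<d$, $\zeta<1$ and $\beta\le d$, and that $\alpha$ and $\gamma$ are not integers. There is an event determined by $\hat g$, with probability tending to one uniformly over $\mathcal H_L$, on which the following holds for all $h\in[n^{-1/3},1]$:*

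$$
\begin{aligned}
&\mathbb E\big[\{\hat\theta_h-\tau'(z_0)\}^2\mid\hat g\big]^{1/2}\\
&\quad\le e^{C(\log\log n)^2}\left[h^{\gamma-1}+\frac1{\sqrt{nh^3}}+\min\left\{\frac{n^{-\rho}}h,\ \frac{n^{-\sigma}}{h^{1-\zeta}}+n^{-\rho+\sigma/\gamma}\right\}\right].
\end{aligned}
$$

*The same bound holds for the estimator of $\delta'(z_0)$.*

The first entry of the minimum replaces $r_ns_n$ in (1) by $n^{-\rho}$. The second uses smoothness of $\pi$ in the instrument to reduce the factor $1/h$.

To state the resulting exponents, let $\bar\zeta=\min(\zeta,1)$ and define

$$
B(v)=\max\big[\rho-v,\ \min\{\sigma-(1-\bar\zeta)v,\ \rho-\sigma/\gamma\}\big],
$$

$$
\underline E=\min\left\{e(\gamma),\ \max\left[0,\ 3\rho-1,\ \min\left(\frac{3\sigma+\bar\zeta-1}{1+2\bar\zeta},\ \rho-\frac\sigma\gamma\right)\right]\right\}.
$$

**Theorem 2.** *The following hold on every class $\mathcal H(\alpha,\zeta,\beta,\gamma)$.*

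*(a) For $0<v<1/3$ and $h=n^{-v}$, the exponent of $\hat\psi_h$ is at least $\min\{(\gamma-1)v,\ (1-3v)/2,\ B(v)\}$.*

*(b) The exponent of $\hat\psi$ is at least $\underline E$.*

*(c) The estimator $\hat\psi$ is oracle-adaptive. Outside the oracle regime, a suitable fixed bandwidth gives an exponent strictly larger than $E_{\rm dr}$.*

## 5 The Price of Adaptation

Define

$$
E^*=\min\left\{e(\gamma),\ \max\left(0,\ 3\rho-1,\ \frac{3\sigma+\zeta-1}{1+2\zeta}\right)\right\}.
$$

**Theorem 3.** *Let $\mathcal H=\mathcal H(\alpha,\zeta,\beta,\gamma)$.*

*(a) For all indices, $\underline E\le E_{\rm ad}(\mathcal H)\le E^*$.*

*(b) For all indices, $E_{\rm ad}(\mathcal H)=0$ if and only if $3\rho\le1$ and $3\sigma+\zeta\le1$.*

*(c) If $\zeta\le1$ and $\zeta\beta\le\alpha\gamma$, then $E_{\rm ad}(\mathcal H)=E^*$, and Algorithm 1 attains this exponent.*

*(d) Under the conditions of (c), a bandwidth chosen with knowledge of the indices gives exponent at least*

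$$
E^\circ=\min\left\{e(\gamma),\ (\gamma-1)\max\left(\frac\rho\gamma,\frac{\sigma}{\gamma-\zeta}\right)\right\}.
$$

*If $E^*<e(\gamma)$, then no estimator has exponent $e(\gamma)$ on $\mathcal H$. If in addition $\zeta<1$, then $E^*<E^\circ$.*

When $\zeta=\alpha$, the conditions in (c) become $\alpha\le1$ and $\beta\le\gamma$. Part (c) also covers every $(\alpha,\beta,\gamma)$ if sufficiently little smoothness of $\pi$ is assumed in the instrument direction.

**Corollary 1.** *For any $d\ge1$ and $\Gamma>1$, no estimator has exponent at least $E_{\rm dr}$ on every class with $\zeta=\alpha$.*

The corollary does not contradict Theorem 3 of Zeng et al. (2025), whose bandwidth depends on the indices. It shows that this dependence cannot be removed by cross-validation or by any other procedure.

### 5.1 A Comparison of Rates

Take $\alpha=\zeta=1/2$ and $\beta=\gamma=2$, so that the oracle exponent is $0.2$. The formulas above give the following values.

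| $d$ | Zeng et al., indices known ($E_{\rm dr}$) | Our estimator, indices known ($E^\circ$) | Best oracle-adaptive exponent ($E^*$) |
|---|---|---|---|
| 5 | 0.136 | 0.200 | 0.200 |
| 7 | 0.111 | 0.167 | 0.125 |
| 9 | 0.094 | 0.133 | 0.050 |
| 11 | 0.082 | 0.111 | 0 |
| 16 | 0.062 | 0.078 | 0 |

With five covariates, the earlier rate can be improved to the oracle rate without knowing the indices. With seven, adaptation has a polynomial cost but still improves on the earlier rate. With nine, every oracle-adaptive estimator is slower than that rate. With eleven or more, none has a polynomial rate.

## 6 Discussion

The conflict comes from differentiation. In the bound of Zeng et al. (2025) for a dose-response curve at the boundary, which underlies their maximal complier effect, the nuisance term is not divided by the bandwidth. For the LIV curve it is, so rough curves call for a narrow bandwidth while rough nuisance functions call for a wide one.

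Outside information can lower the cost. The total loss in Theorem 3(b) uses competing classes with $\gamma_0$ near one. Suppose the oracle rate is required only for smoothness at least $\gamma_{\min}>1$. The same proof then bounds the exponent by $\max\{E^*,e(\gamma_{\min})\}$, so the bound $E^*$ persists wherever $E^*\ge e(\gamma_{\min})$.

Several questions remain. Outside the range of Theorem 3(c), our bounds always agree on whether a polynomial rate exists, but they need not agree on its exponent. We have not determined the minimax exponent with known indices when it lies below $e(\gamma)$, nor the subpolynomial factors. Algorithm 1 is designed to establish attainability, and we have not studied its finite-sample behavior.

# Appendix

## A Wavelet Projections

We use the boundary-corrected wavelets of Cohen et al. (1993), with more than $\Gamma+d$ continuous derivatives and vanishing moments. For $q\in\{d,1\}$, let $P_j$ be the orthogonal projection of $L_2([0,1]^q)$ onto the tensor-product multiresolution space $j$ levels above the coarsest one. These spaces are nested. We use the following standard facts for $0<s\le\Gamma+d$ (Giné and Nickl, 2016, Section 4.3).

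- **(W1)** The kernel $P_j(x,x')$ integrates to one in $x'$ and vanishes for $|x-x'|>C2^{-j}$. It is bounded by $C2^{jq}$, and its first derivatives are bounded by $C2^{j(q+1)}$.
- **(W2)** We have $\|f-P_jf\|_\infty\le C2^{-js}\|f\|_{C^s}$. If $s$ is not an integer, then $\|P_jf\|_{C^s}\le C\|f\|_{C^s}$.
- **(W3)** If $f=P_jf$, then $\|f\|_{C^s}\le C2^{js}\|f\|_\infty$.

The sum defining $\Pi$ has $O(\log^2n)$ terms. By (W1), with $\Lambda=C\log^2n$,

$$
\sup_o\int|\Pi(o,o')|\,do'\le\Lambda,\qquad \int\Pi(o,o')^2\,do'=\Pi(o,o)\le n\Lambda. \tag{5}
$$

## B Proof of Auxiliary Lemmas

### B.1 Proof of Lemma 1

**Step 1: The laws are instrumental variable models.** In each law, $\mu\to1/2$ and $\partial_z\mu\to0$ uniformly in $x$, $z$ and the signs. Since $\phi$ is odd, $\pi$ is a density for large $n$.

Given $X=x$, generate $(T,Y^0,Y^1)$ independently of $Z$. With probability $1/3$ each, let $T$ be $-\infty$, uniform on $[0,1]$, or $+\infty$. Given $T=t\in[0,1]$, let $Y^1$ and $Y^0$ be Bernoulli with respective means

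$$
\mu(x,t)+(1+t)\partial_z\mu(x,t),\qquad \mu(x,t)-(2-t)\partial_z\mu(x,t).
$$

These means lie in $[0,1]$ for large $n$. Give both outcomes mean $\mu(x,0)$ when $T=-\infty$, and mean $\mu(x,1)$ when $T=+\infty$.

Then $\lambda=(1+z)/3$, and integration over $t$ gives

$$
\mathbb P(A=1,Y=1\mid x,z)=\frac{1+z}3\mu(x,z),\qquad
\mathbb P(A=0,Y=1\mid x,z)=\frac{2-z}3\mu(x,z).
$$

This is the required observed-data law. Its target is $\psi=3\int\partial_z\mu(x,z_0)\,dx$, which has the stated values.

**Step 2: Reduction to clusters.** Let $W=[z_0-2w,z_0+2w]$ and $I=\{i:Z_i\in W\}$. Under every law, $\mathbb P(Z\in W\mid X)=4w$. Hence $(I,X_1,\dots,X_n)$ has the same distribution under the three mixtures and is independent of the signs. Condition on it. The observations outside $I$ then have a common law that does not involve the signs, so we may discard them.

Join $i,i'\in I$ when $\|X_i-X_{i'}\|_\infty<2a$. Different connected components involve disjoint sets of signs. They are therefore conditionally independent under each mixture.

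Consider a component of size $k$. Let $\nu$ be the product law under which each $Z_i$ is uniform on $W$, $A_i$ has conditional mean $(1+Z_i)/3$, and $\tilde Y_i=2Y_i-1$ is an independent fair sign. Write $\xi_i=\xi(X_i)$, $\phi_i=\phi_b(Z_i)$ and $\omega_i=\omega_w(Z_i)$. The three conditional densities relative to $\nu$ are

$$
\begin{aligned}
f_0&=\mathbb E_\xi\prod_i(1+r\xi_i\phi_i)(1+s\tilde Y_i\xi_i\omega_i),\\
f_1&=\mathbb E_\xi\prod_i(1+r\xi_i\phi_i)(1+rs\tilde Y_i\phi_i),\\
f_2&=\mathbb E_\xi\prod_i(1+s\tilde Y_i\xi_i\omega_i+rs\tilde Y_i\phi_i).
\end{aligned}
$$

**Step 3: One cluster.** If $k=1$, all three densities equal $1+rs\tilde Y_i\phi_i$. This uses $\mathbb E\xi_i=0$, $\mathbb E\xi_i^2=1$ and $\phi_i\omega_i=\phi_i$.

For $k\ge2$, regard the densities as polynomials in $(r,s)$. The absolute values of their coefficients sum to at most $C^k$. Let $N$ count the observations in the component with $|Z_i-z_0|\le b$. A monomial containing $r^j$ has zero coefficient unless $N\ge j$. The monomials $r$ and $s$ have zero coefficient because $\mathbb E\xi_i=0$. Finally, $f_0=f_1$ when $s=0$, and $f_0=f_2$ when $r=0$. Therefore

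$$
\begin{aligned}
|f_0-f_1|&\le C^k\{s^2+rs\,1(N\ge1)\},\\
|f_0-f_2|&\le C^k\{r^2\,1(N\ge2)+rs\,1(N\ge1)\}.
\end{aligned}
$$

We have $\nu(N\ge j)\le(kb/w)^j$, and $f_0\ge2^{-k}$ for large $n$. The inequality $H^2(f_0,f_l)\le\int(f_0-f_l)^2/f_0\,d\nu$ gives

$$
H^2(f_0,f_1)\le C^k\left(s^4+\frac{r^2s^2b}{w}\right),\qquad
H^2(f_0,f_2)\le C^k\left(\frac{r^4b^2}{w^2}+\frac{r^2s^2b}{w}\right).
$$

Choose $l=1$ if $s^2w\le r^2b$, and $l=2$ otherwise. This choice is the same for all components, and it gives $H^2(f_0,f_l)\le C^kr^2s^2b/w$.

**Step 4: Summation.** A component of size $k$ contains one of the $k^{k-2}$ labeled trees on its vertices. The expected number of such components is thus at most

$$
\binom nk k^{k-2}(4w)^k(4a)^{d(k-1)}\le C^k\,nw\,(na^dw)^{k-1}.
$$

Squared Hellinger distance is subadditive over independent components. Averaging over the common law of the conditioning variables gives

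$$
H^2(\overline{\mathbb P}_0,\overline{\mathbb P}_l)\le nr^2s^2b\sum_{k\ge2}C^k(na^dw)^{k-1}.
$$

Since $na^dw\to0$, the sum is at most $Cna^dw$. ∎

### B.2 Proof of Lemma 2

We treat $Y$; the proof for $A$ is identical.

**Step 1: The pilot.** Let $\bar g=\mathbb E\hat g=P_J^xP_J^zg$. By (W1) and (W2), $\bar g$ is $(\alpha,\zeta)$-smooth with a bounded constant, and $\|\bar g-g\|_\infty\le C2^{-J\min(\alpha,\zeta)}$.

By (W1) and the Cauchy–Schwarz inequality,

$$
\mathbb E\|\hat g-\bar g\|_2^2\le C2^{J(d+1)}/n',\qquad
\|\hat g-\bar g\|_\infty\le C2^{J(d+1)/2}\|\hat g-\bar g\|_2.
$$

By (W3), the $(\alpha,\zeta)$-smoothness constant of $\hat g-\bar g$ has expectation at most $C2^{J(2d+1)}/\sqrt{n'}\le Cn^{1/4}/\sqrt{n'}$. It is at most $n^{-1/8}$ with probability tending to one.

On this event and for large $n$, we have $\hat g\ge1/(2L)$. Moreover, the function $U=1-g/\hat g$ satisfies

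$$
\|U\|_\infty\le n^{-c},\qquad U\text{ is }(\alpha,\zeta)\text{-smooth with constant }C. \tag{6}
$$

All expectations below are conditional on a pilot in this event. We also write $U$ for the operator of multiplication by $U$.

**Step 2: An error recursion.** Let $R=\mu-\Pi\mu$, and let $\mathcal E_m$ be $F_m$ minus its conditional mean given the earlier folds. That conditional mean is $F_{m-1}+\Pi\{(1-U)(\mu-F_{m-1})\}$. Since $\Pi F_{m-1}=F_{m-1}$,

$$
\mu-F_m=R+\Pi U(\mu-F_{m-1})-\mathcal E_m.
$$

Iterating gives

$$
\mu-F_M=\sum_{m=0}^{M-1}(\Pi U)^mR+(\Pi U)^M\mu-\sum_{m=1}^M(\Pi U)^{M-m}\mathcal E_m. \tag{7}
$$

Put $q_h(x,z)=p(x)K_h(z)$. Then $\|q_h\|_1\le C/h$ and $\|q_h\|_2\le Ch^{-3/2}$. The conditional mean of $\hat\theta_h$ given $F_M$ is $\langle q_h,F_M\rangle$. Taylor's theorem gives

$$
|\langle q_h,\mu\rangle-\tau'(z_0)|\le Ch^{\gamma-1}. \tag{8}
$$

By (5) and (6), the middle term of (7) is bounded by $(\Lambda n^{-c})^M\le1/n$ for large $n$. Its inner product with $q_h$ is therefore at most $C(nh^3)^{-1/2}$.

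**Step 3: The stochastic terms.** Let $\kappa_m=1+\max_{l\le m}\sup_o\mathbb EF_l(o)^2$. By (5) and Minkowski's inequality, the conditional mean of $F_m(o)$ has second moment at most $C\Lambda^2\kappa_{m-1}$. Independence of the folds gives

$$
\mathbb E\,\mathcal E_m(o)^2\le\frac{C\kappa_{m-1}}{n'}\int\Pi(o,o')^2\,do'\le CM\Lambda\kappa_{m-1}.
$$

Hence $\kappa_M\le(CM\Lambda^2)^M\le e^{C(\log\log n)^2}$.

For a fixed $f\in L_2$, the variable $\langle f,\mathcal E_m\rangle$ is a conditionally centered average of the terms

$$
(\Pi f)(V_i)\{Y_i-F_{m-1}(V_i)\}/\hat g(V_i).
$$

Its second moment is at most $C\kappa_M\|f\|_2^2/n'$. Apply this with $f=(U\Pi)^{M-m}q_h$, whose $L_2$ norm is at most $\|q_h\|_2$. The inner product of $q_h$ with the last sum in (7) then has root mean square at most

$$
CM\{\kappa_M/(n'h^3)\}^{1/2}.
$$

Averaging over the final fold adds a mean squared error of at most $C\kappa_M/(n'h^2)$. Both contributions are covered by the stated bound.

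**Step 4: Stability of the bias under iteration.** For a function $G$ of $x$, define

$$
|G|_-=\sup\left\{\left|\int fG\,dx\right|:\|f\|_{C^\alpha}\le1\right\}\le\|G\|_\infty.
$$

The space $C^\alpha$ is an algebra, and $\Delta_j^x$ is a self-adjoint projection. Thus (W2) gives

$$
|fG|_-\le C\|f\|_{C^\alpha}|G|_-,\qquad
|\Delta_j^xG|_-\le C\min\{|G|_-,\ 2^{-j\alpha}\|\Delta_j^xG\|_\infty\}. \tag{9}
$$

For a function $G$ of $(x,z)$, write $G_z=G(\cdot,z)$ and set

$$
\|G\|_{(1)}=\sup_z|G_z|_-,\qquad
\|G\|_{(2)}=\sup_{|z-z'|\le h}|G_z-G_{z'}|_-+h^\zeta\|G\|_\infty.
$$

We claim that, for $i=1,2$,

$$
|\langle q_h,G\rangle|\le\frac Ch\|G\|_{(i)},\qquad
\|UG\|_{(i)}\le C\|G\|_{(i)},\qquad
\|\Pi G\|_{(i)}\le C\Lambda\|G\|_{(i)}. \tag{10}
$$

The first inequality uses $\|p\|_{C^\alpha}\le L$ and, for $i=2$, the identity $\int K_h=0$. The second follows from (6), (9) and

$$
U_zG_z-U_{z'}G_{z'}=U_z(G_z-G_{z'})+(U_z-U_{z'})G_{z'}.
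$$

For the third, it suffices that $\Delta_j^x$ and $P_k^z$ be uniformly bounded in both norms. This is immediate from (9) and (W1), except for the increments of $P_k^zG$.

To bound these, let $\Omega=\sup_{|z-z'|\le h}|G_z-G_{z'}|_-$. The triangle inequality gives $|G_y-G_z|_-\le(1+|y-z|/h)\Omega$ for all $y,z$. Since the kernel integrates to one,

$$
(P_k^zG)_z-(P_k^zG)_{z'}=\int\{P_k^z(z,y)-P_k^z(z',y)\}(G_y-G_z)\,dy.
$$

For $|z-z'|\le h$, the kernel difference has $L_1$ norm at most $C\min(1,2^kh)$. It vanishes unless $|y-z|\le h+C2^{-k}$. The $|\cdot|_-$ norm of the integral is therefore at most

$$
C\min(1,2^kh)\,(1+2^{-k}/h)\,\Omega\le C\Omega.
$$

This proves (10). Consequently,

$$
\left|\Big\langle q_h,\sum_{m<M}(\Pi U)^mR\Big\rangle\right|\le\frac{M(C\Lambda)^M}{h}\min\{\|R\|_{(1)},\|R\|_{(2)}\}. \tag{11}
$$

**Step 5: The approximation error.** Let $k(j)$ be the largest $k\ge0$ with $2^{jd+k}\le n$, or $-1$ if there is none. Then $R=\sum_{j\ge0}R_j$ uniformly, where

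$$
R_j=\Delta_j^x(I-P^z_{k(j)})\mu.
$$

Applying (W2) in either variable and (W1) in the other gives

$$
\|R_j\|_\infty\le C\epsilon_j,\qquad \epsilon_j=\min\{2^{-j\beta},(2^{jd}/n)^\gamma\}.
$$

The same facts bound $\|R_j(x,\cdot)\|_{C^\gamma}$ by a constant. The interpolation inequality $\|f'\|_\infty\le C\|f\|_\infty^{1-1/\gamma}\|f\|_{C^\gamma}^{1/\gamma}$ then yields $\|\partial_zR_j\|_\infty\le C\epsilon_j^{1-1/\gamma}$.

The two entries defining $\epsilon_j$ are equal when $2^j=n^{1/D}$, with common value $n^{-\sigma}$. Sum geometric series on each side of this point, using (9) and $\alpha<d\gamma$:

$$
\|R\|_\infty\le C\sum_j\epsilon_j\le Cn^{-\sigma},\qquad
\|R\|_{(1)}\le C\sum_j2^{-j\alpha}\epsilon_j\le Cn^{-\rho}.
$$

The sequence $2^{-j\alpha}\epsilon_j^{1-1/\gamma}$ is geometric up to the crossing point and decreases geometrically afterwards. Its values at $j=0$ and at the crossing point are $n^{-(\gamma-1)}$ and $n^{-\rho+\sigma/\gamma}$. Hence

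$$
\|R\|_{(2)}\le Ch\log n\,\{n^{-(\gamma-1)}+n^{-\rho+\sigma/\gamma}\}+Ch^\zeta n^{-\sigma}.
$$

Substitute these bounds in (11), and note that $n^{-(\gamma-1)}\le h^{\gamma-1}$. Combining the result with Steps 2 and 3 proves the lemma. ∎

## C Proof of Main Results

We repeatedly use the following equivalences. If $v=(1-2t)/3$, so that $(1-3v)/2=t$, then

$$
\begin{aligned}
(\gamma-1)v\ge t&\iff t\le e(\gamma),\\
\rho-v\ge t&\iff t\le3\rho-1,\\
\sigma-(1-\zeta)v\ge t&\iff t\le\frac{3\sigma+\zeta-1}{1+2\zeta}.
\end{aligned} \tag{12}
$$

Also,

$$
3\rho-1\ge e(\gamma)\iff\rho\ge\frac{\gamma}{2\gamma+1}\iff2(\alpha+\beta)+\frac\alpha\gamma\ge d. \tag{13}
$$

### C.1 Proof of Theorem 1

Let $u_0=2/(2+1/\gamma_0+1/\rho_0)$. This is the harmonic mean of the two sides of (3), so

$$
\rho_0<u_0<\gamma_0/(2\gamma_0+1).
$$

The number (4) equals $u_0(1-1/\gamma_0)$ and is therefore smaller than $e(\gamma_0)$.

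Fix $u>u_0$ and choose

$$
a=n^{-u/(\rho_0D)},\quad s=a^\beta,\quad w=s^{1/\gamma},\quad
r=n^{-u(1-\sigma/\rho_0)},\quad b=n^{-u/\gamma_0}.
$$

The two entries in the definition of $\rho_0$ give the two inequalities in

$$
r\le a^\alpha,\qquad r\le b^\zeta,\qquad s=a^\beta=w^\gamma,\qquad rs=n^{-u}=b^{\gamma_0}. \tag{14}
$$

Since $1<\gamma_0\le\gamma$, we also have $b\le w$ and $s/w+rs/b\to0$.

Each derivative of $\xi$, $\phi_b$ or $\omega_w$ contributes a factor of order $1/a$, $1/b$ or $1/w$, respectively. Thus (14) implies that, for one constant $L$, all signs and all large $n$,

$$
\mathbb P_0^\xi\in\mathcal H_L(\alpha,\zeta,\beta,\gamma),\qquad
\mathbb P_1^\xi\in\mathcal H_L(\alpha,\zeta,S,\gamma_0),\qquad
\mathbb P_2^\xi\in\mathcal H_L(S,S,\beta,\gamma_0).
$$

If $\zeta=\alpha$, then $r\le\min(a,b)^\alpha$, so the propensity scores are also jointly $\alpha$-smooth.

Next,

$$
na^dw=n^{1-u/\rho_0}\to0,\qquad (na^dw)(nr^2s^2b)=n^{2-2u/u_0}\to0.
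$$

By Lemma 1, the smaller of the total variation distances from $\overline{\mathbb P}_0$ to $\overline{\mathbb P}_1$ and $\overline{\mathbb P}_2$ tends to zero. The targets differ by $\frac32n^{-u(1-1/\gamma_0)}$.

Suppose an estimator had exponent greater than $u(1-1/\gamma_0)$ on all three classes. Comparing it with the midpoint of the two target values would distinguish $\overline{\mathbb P}_0$ from both other mixtures, with error probabilities tending to zero. This is impossible. Letting $u\downarrow u_0$ completes the proof. ∎

### C.2 Proof of Theorem 2

**Reduction for (a) and (b).** Lowering an index enlarges the class, after enlarging $L$. If $\alpha\ge d$ or $\beta>d$, lower that index to $3d/4$. Condition (13) holds both before and after this change. Under (13), $\underline E=e(\gamma)$ and

$$
B(v)\ge\rho-v\ge\min\{(\gamma-1)v,(1-3v)/2\},
$$

so neither claimed bound changes.

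Now replace $\zeta$ by $\bar\zeta$. Both bounds are continuous in the indices, so we may lower $\alpha$, $\zeta$ and $\gamma$ by arbitrarily small amounts. We may therefore assume the conditions of Lemma 2. Since $\delta'(z_0)\ge1/L$ and $|\tau'(z_0)|\le L$, any exponent attained for both derivatives is attained for their ratio.

**(a)** Apply Lemma 2 at $h=n^{-v}$ and use Markov's inequality.

**(b)** Let $0<t<\underline E$ and $v=(1-2t)/3$. By (12), $(\gamma-1)v\ge t$ and $B(v)\ge t$. The bracket in Lemma 2 is thus at most $4(nh^3)^{-1/2}$ at $h=n^{-v}$. Its ratio to $(nh^3)^{-1/2}$ increases with $h$, so the same bound holds at every smaller bandwidth in the grid.

There are $O(\log n)$ grid points. By Markov's inequality and a union bound, all intervals with $h\le n^{-v}$ contain $\tau'(z_0)$ with probability tending to one, uniformly over the class.

Let $h_*$ be the largest of these bandwidths, so that $h_*>n^{-v}/2$. On the event just described, $\hat h\ge h_*$ and the intervals at $\hat h$ and $h_*$ intersect. Hence

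$$
|\hat\theta_{\hat h}-\tau'(z_0)|\le3e^{\sqrt{\log n}}(nh_*^3)^{-1/2}=n^{-t+o(1)}.
$$

The same holds for the denominator. Let $t\uparrow\underline E$.

**(c)** We first show that

$$
\rho<\frac\gamma{2\gamma+1}\quad\Longrightarrow\quad\rho_{\rm dr}<\rho. \tag{15}
$$

By (13), the hypothesis implies $\beta<d/2$, and so $D+2\beta<5d/2$. We have

$$
\rho_{\rm dr}\le\frac{\alpha}{d+2\alpha}+\frac{\beta}{D+2\beta},\qquad \alpha(2\alpha-\beta/\gamma)\ge-\frac{\beta^2}8.
$$

Therefore

$$
D(\rho-\rho_{\rm dr})\ge\frac{2\beta^2}{D+2\beta}+\frac{\alpha(2\alpha-\beta/\gamma)}{d+2\alpha}
\ge\frac{4\beta^2}{5d}-\frac{\beta^2}{8d}>0,
$$

which proves (15).

Every class in the oracle regime thus satisfies (13), and (b) shows that $\hat\psi$ is oracle-adaptive. Finally, (a) with $v=\min\{1/(2\gamma+1),\rho/\gamma\}$ gives exponent at least $\min\{e(\gamma),(1-1/\gamma)\rho\}$. Outside the oracle regime this exceeds $E_{\rm dr}$, by (15). ∎

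### C.3 Proof of Theorem 3

**(a)** Theorem 2 gives $E_{\rm ad}\ge\underline E$.

No estimator has exponent above $e(\gamma)$, by the classical two-point argument. In the construction of Section 3, take $\pi=1$ and compare $2\mu-1=0$ with $2\mu-1=b^\gamma\phi_b$, where $b=n^{-v}$ and $v>1/(2\gamma+1)$. Both laws satisfy Assumption 1 by Step 1 of Appendix B.1, and both lie in $\mathcal H$. Their $n$-fold products have squared Hellinger distance at most $Cnb^{2\gamma+1}\to0$, while their targets differ by $\frac32b^{\gamma-1}$. Let $v\downarrow1/(2\gamma+1)$.

It remains to consider $E^*<e(\gamma)$. Take $t\in(E^*,e(\gamma)]$ and define $\gamma_0\in(1,\gamma]$ by $e(\gamma_0)=t$. Then $v=(1-2t)/3$ equals $1/(2\gamma_0+1)$, and $t+v=\gamma_0v$. Since $t>E^*$, (12) gives

$$
\rho<\gamma_0v,\qquad \sigma<(\gamma_0-\zeta)v.
$$

Thus $\gamma_0>\zeta$ and (3) holds.

For large $S$, both competing classes in Theorem 1 lie in the oracle regime. Indeed, as $S\to\infty$, their values of $\rho_{\rm dr}$ tend to limits strictly larger than $\gamma_0/(2\gamma_0+1)$ and $1/2$, respectively. An oracle-adaptive estimator has exponent at least $t$ on both. By Theorem 1, its exponent on $\mathcal H$ is smaller than $t$. Let $t\downarrow E^*$.

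**(b)** If $3\rho\le1$ and $3\sigma+\zeta\le1$, then $E^*=0$. Otherwise $3\rho>1$ or $3\sigma+\bar\zeta>1$. Since $\rho>\sigma/\gamma$, either case gives $\underline E>0$.

**(c)** We have $\bar\zeta=\zeta$. If $\sigma-(1-\zeta)v>\rho-v$, then $v>\alpha/(\zeta D)$. The conditions of (c) then give

$$
\sigma-(1-\zeta)v\le\rho-\frac{\alpha}{\zeta D}\le\rho-\frac\sigma\gamma. \tag{16}
$$

Put $t=(3\sigma+\zeta-1)/(1+2\zeta)$ and $v=(1-2t)/3$, so that $t=\sigma-(1-\zeta)v$. If $t\le3\rho-1$, then $\underline E=E^*$ directly. Otherwise (12) and (16) give $t\le\rho-\sigma/\gamma$, and again $\underline E=E^*$.

**(d)** By (16), $B(v)=\max\{\rho,\sigma+\zeta v\}-v$ for all $v$. Apply Theorem 2(a) with

$$
v=\min\left\{\frac1{2\gamma+1},\ \max\left(\frac\rho\gamma,\frac\sigma{\gamma-\zeta}\right)\right\}.
$$

This gives exponent at least $(\gamma-1)v=E^\circ$.

Suppose $E^*<e(\gamma)$. The proof of (a), with $t=e(\gamma)$, verifies (3) for $\gamma_0=\gamma$. For large $S$, the competing classes are then contained in $\mathcal H$ after enlarging $L$. Theorem 1 shows that every estimator has exponent below $e(\gamma)$ on $\mathcal H$.

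In this case $\rho<\gamma/(2\gamma+1)$ and $\sigma<(\gamma-\zeta)/(2\gamma+1)$. The first inequality gives $3\rho-1<(\gamma-1)\rho/\gamma$. If $\zeta<1$, the second gives

$$
\frac{3\sigma+\zeta-1}{1+2\zeta}<\frac{(\gamma-1)\sigma}{\gamma-\zeta}.
$$

To see this, note that both sides are affine in $\sigma$, the inequality is strict at $\sigma=0$, and equality holds at $\sigma=(\gamma-\zeta)/(2\gamma+1)$. Since also $E^\circ>0$, we conclude that $E^*<E^\circ$. ∎

### C.4 Proof of Corollary 1

Suppose such an estimator exists. It has exponent at least $e(\gamma)$ on every class in the oracle regime with $\zeta=\alpha$.

Fix $\gamma\in(1,\Gamma]$, and take $\alpha=\zeta$ and $\beta$ small enough that $3\rho\le1$ and $3\sigma+\alpha\le1$. Each competing class used in the proof of Theorem 3(a) then has equal first and second indices. That proof shows that the estimator has exponent zero on $\mathcal H(\alpha,\alpha,\beta,\gamma)$, which contradicts $E_{\rm dr}>0$. ∎
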